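# Polynomial-time estimation and goodness-of-fit tests for neural networks with analytic activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of neural network sieve tests assumes that a nonconvex least squares problem has been solved globally. We determine when this assumption can be removed. Consider networks of fixed depth and bounded weight norms, with arbitrary width and with inputs in a Euclidean unit ball of arbitrary dimension. If the activations are real analytic, a convex program of polynomial size attains squared error $O(n^{-1/2})$ under every design. This is the minimax rate already for one sigmoid neuron. A second convex program gives a goodness-of-fit statistic whose null distribution is asymptotically standard normal, uniformly in the dimension, the width and the design. The results cover deep sigmoid networks, convolutional networks and LSTM networks. Conversely, if a continuous activation fails to be analytic at a single point, no statistical query test has polynomial complexity. For one sigmoid layer with weight bound $M$, the optimal statistical query cost of the minimax rate is $n^{\Theta(M^2)}$, and no linear estimator has worst-case risk below $n^{-15/M}$.

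**Keywords:** Neural network sieve; Significance test; Random features; Statistical queries

## 1. Introduction

Neural networks are attractive for significance testing because their rates of convergence need not deteriorate with the number of covariates. Shen et al. (2021), following Yatchew (1992), fit a reduced network to one half of the sample and a full network to the other, and compare the two training errors. Their normal limit requires an $L_2$ error of smaller order than $n^{-1/4}$ and an essentially global minimizer of the empirical loss. Global minimizers are also assumed by Horel and Giesecke (2020) and Shen et al. (2022). The tests of Dai et al. (2024) and Lundborg et al. (2024) accept any learner, but take its rate of convergence as an assumption. These papers do not show that the required accuracy can be reached in polynomial time when the dimension is large. Shen et al. (2021) also ask for a theory that covers convolutional (CNN) and long short-term memory (LSTM) networks.

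For networks with bounded weight norms, global least squares reaches squared error $\varepsilon$ with $O(\varepsilon^{-2})$ observations, whatever the width and dimension (Bartlett and Mendelson, 2002). Bach (2017) asked whether a tractable convex relaxation can retain the guarantees of such estimators. The known distribution-free algorithms embed the networks in a reproducing kernel Hilbert space. Zhang et al. (2016) retain the sample size $O(\varepsilon^{-2})$ for certain entire activations, which excludes the sigmoid and tanh. For one sigmoid layer with weight bound $M$, kernel methods use $\varepsilon^{-O(M)}$ observations (Shalev-Shwartz et al., 2011; Goel and Klivans, 2019). For $L$ sigmoid layers, the bounds of Goel et al. (2017) on time and sample size are $\exp\{O(\log^L(1/\varepsilon))\}$. To our knowledge, polynomial time was open for $L\ge2$, and polynomial time with the optimal sample size was open even for $L=1$.

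We use the following classes. Let $\Psi$ be a family of activations $\mathbb R\to\mathbb R$ and let $M\ge1$. For $\boldsymbol x$ in the Euclidean unit ball of $\mathbb R^d$, put

$$
\begin{aligned}
\mathcal G_0&=\{\boldsymbol\gamma^T\boldsymbol x:|\boldsymbol\gamma|_2\le M\},\\
\mathcal G_{l+1}&=\Big\{\sum_{j=1}^r\alpha_j\psi_j(g_j):\ r\ge1,\ \sum_j|\alpha_j|\le M,\ \psi_j\in\Psi,\ g_j\in\mathcal G_l\Big\}.
\end{aligned}\tag{1}
$$

Biases are absorbed into $\Psi$. If $\Psi$ consists of the shifts of the sigmoid $\sigma(t)=(1+e^{-t})^{-1}$, then $\mathcal G_1$ contains the sieve of Shen et al. (2021) at every width, provided its two weight bounds are at most $M/2$.

The data are i.i.d. copies of $(\boldsymbol X,Y)$, where $\boldsymbol X=(\boldsymbol Z,\boldsymbol W)$ has an unknown and arbitrary distribution on the unit ball. Write $f_0=\mathbb E[Y\mid\boldsymbol X]$. For testing we assume

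$$Y=f_0(\boldsymbol X)+\epsilon,\qquad f_0\in\mathcal G_L,\tag{2}$$

where $\epsilon$ is independent of $\boldsymbol X$ with mean zero and variance $\sigma^2$. The hypotheses are

$$H_0:\ f_0\text{ is a network of }\mathcal G_L\text{ in }\boldsymbol Z\text{ alone}\qquad\text{vs}\qquad H_1:\ \delta(f_0):=\big\|f_0-\mathbb E[f_0\mid\boldsymbol Z]\big\|^2>0.\tag{3}$$

Our aim is to decide for which activations (3) can be tested efficiently, and whether efficiency costs any statistical accuracy. The dividing line is real analyticity. For analytic activations we obtain, in polynomial time and at every fixed depth, the rate of global least squares and a normal limit that is uniform in $d$. For every other continuous activation we prove a superpolynomial lower bound in the statistical query model.

The positive results come from one representation theorem: every network in $\mathcal G_L$ is an average of random threshold formulas, with a weight function in $L_p$ for some $p>1$ that depends on neither the width nor the dimension. Kernel methods and classical random features (Rahimi and Recht, 2008) correspond to $p=2$, which is not enough by Theorem 9.

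Several ingredients come from earlier work. Celentano et al. (2021) showed that random feature spaces with $p>1$ are tractable, and Daniely et al. (2017) used features indexed by random trees. Our composition lemma is inspired by the theorem of Nacu and Peres (2005) that analytic functions of the bias of a coin can be simulated quickly. Daniely and Granot (2019) used unbiased randomized versions of analytic networks to bound sample complexity. The lower bounds use the parity method (Blum et al., 1994; Kearns, 1998), the sign averaging of Goel et al. (2020), periodic ridge functions as in Song et al. (2017), and the dimension argument of Barron (1993).

Section 2 collects definitions and classical facts. Section 3 states the main results and constructs the test. Section 4 proves optimality for the sigmoid sieve, and Section 5 treats CNN and LSTM networks. Proofs are in Appendix A.

**Notations:** Vectors and matrices are in bold, and $|\cdot|_p$ is the $\ell_p$ norm. For functions of $\boldsymbol x$, $\|\cdot\|$ is the $L_2$ norm under the design. Exponents $p\in(1,2]$ and $q\in[2,\infty)$ always satisfy $1/p+1/q=1$, and likewise for $p',q'$. The letters $c,C$ denote positive constants, universal unless stated otherwise. Running times count arithmetic operations.

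## 2. Preliminaries

**Definition 1** (*Uniformly analytic family*). The family $\Psi$ is uniformly analytic if, for every $A>0$, its members extend holomorphically to a common complex neighborhood of $[-A,A]$ and have a common bound there.

The shifts of the sigmoid form such a family, since $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. So does $\{\psi(\cdot+b):|b|\le M\}$ for any $\psi$ that is real analytic on $\mathbb R$, such as tanh, softplus, GELU, SiLU or a polynomial. Finite unions of such families are again uniformly analytic.

**Definition 2** (*Random threshold formula*).

(i) A formula of depth $0$ is $\phi(\boldsymbol x)=\operatorname{sgn}(\boldsymbol\xi^T\tilde{\boldsymbol x})$, where $\tilde{\boldsymbol x}=(\boldsymbol x,(1-|\boldsymbol x|_2^2)^{1/2})$ and $\boldsymbol\xi\sim\mathcal N(\boldsymbol0,\boldsymbol I_{d+1})$.

(ii) To draw a formula of depth $l+1$, choose $k\ge1$ with probability $2^{-k}$. Then draw independent formulas $\phi_1,\dots,\phi_k$ of depth $l$ and an independent $U$ uniform on $\{-k-1,-k+1,\dots,k+1\}$. Set $\phi=\operatorname{sgn}(\phi_1+\dots+\phi_k-U)$.

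(iii) Let $\omega$ collect the random choices in a formula $\phi_\omega$ of depth $l$. The class $\mathcal R_l(q,A)$ consists of the functions

$$f(\boldsymbol x)=\mathbb E_\omega[a(\omega)\phi_\omega(\boldsymbol x)],\qquad \|a\|_p:=(\mathbb E_\omega|a|^p)^{1/p}\le A.$$

The distribution of a formula does not involve $\Psi$ or $M$. Evaluating a formula of depth $l$ takes $O(2^ld)$ operations on average.

**Definition 3** (*Statistical queries*; Kearns, 1998). A statistical query (SQ) algorithm with tolerance $\tau$ submits functions $\chi(\boldsymbol x,y)\in[-1,1]$ and receives numbers within $\tau$ of $\mathbb E\chi(\boldsymbol X,Y)$. It may be adaptive and randomized, and its guarantees must hold for all admissible answers.

We need three classical facts. Let $P_j$ be the Legendre polynomial of degree $j$, normalized by $P_j(1)=1$.

**Theorem 1.**

(i) (Bernstein; Theorem 8.2 in Trefethen, 2013.) *Let $E_\vartheta$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $e^\vartheta$. If $F$ is holomorphic and bounded by $B$ on $E_\vartheta$, then for $j\ge1$ some polynomial of degree less than $j$ approximates $F$ on $[-1,1]$ within $2Be^{-\vartheta j}/(1-e^{-\vartheta})$.*

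(ii) (Section 9.5 in Koekoek et al., 2010.) *For $0\le j\le k$, the Hahn polynomial $Q_j(y)={}_3F_2(-j,j+1,-y;1,-k;1)$ satisfies*

$$\sum_{y=0}^kQ_j(y)^2=\frac{k+1}{2j+1}\prod_{i=1}^j\frac{k+1+i}{k+1-i}.$$

(iii) (FBI criterion; Chapter V in Berhanu et al., 2008.) *Let $\psi$ be bounded, compactly supported and continuous near $b_0$. Suppose that, for some $c,C>0$,*

$$\Big|\int\psi(t)e^{-i\nu t-|\nu|(t-b)^2}dt\Big|\le Ce^{-c|\nu|}$$

*for all real $\nu$ and all $b$ near $b_0$. Then $\psi$ is real analytic at $b_0$.*

The next proposition explains why $p>1$ matters: polynomially many formulas then suffice. From now on,

$$N=\lceil n^{q+1}\rceil,$$

and $\phi_j=\phi_{\omega_j}$, $j\le N$, are i.i.d. formulas of depth $L$, independent of the data.

**Proposition 2.** *Let $f\in\mathcal R_L(q,A)$ have weight function $a$. For $t\ge1$ put $a_t=a\mathbf 1\{|a|\le At^{q-1}\}$, and let $\bar f=N^{-1}\sum_ja_n(\omega_j)\phi_j$. Then*

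(i) $\mathbb E|a-a_t|\le A/t$ *and* $\mathbb Ea_t^2\le A^2t^{q-1}$;

(ii) $\mathbb E(\bar f(\boldsymbol x)-f(\boldsymbol x))^2\le2A^2/n^2$ *for every* $\boldsymbol x$;

(iii) $N^{-1}\sum_j|a_n(\omega_j)|^p\le(2A)^p$ *with probability at least* $1-1/n$.

## 3. Main results

Kernel embeddings rely on a Taylor series, and so they are limited by its radius of convergence. The following lemma needs only an arbitrarily thin complex neighborhood of a real interval. The price is that $p$ moves toward $1$.

**Lemma 3.** *Let $g\in\mathcal R_l(q,A)$ and $0<\vartheta\le1$. If $z\mapsto\psi(Az)$ is holomorphic and bounded by $B$ on $E_\vartheta$, then*

$$\psi\circ g\in\mathcal R_{l+1}\big(32q\vartheta^{-2},\ CB\vartheta^{-5}\big).$$

**Theorem 4.** *If $\Psi$ is uniformly analytic, there are $q<\infty$ and $1\le A<\infty$, depending only on $(\Psi,L,M)$, such that*

$$\mathcal G_L\subset\mathcal R_L(q,A)\qquad\text{in every dimension }d.$$

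*For one sigmoid layer one may take $q=256M^2$ and $A=CM^6$.*

In Theorems 5–7, $\Psi$ is uniformly analytic and $q,A$ are as in Theorem 4. Define the convex sieve

$$\mathcal B_n=\Big\{\frac1N\sum_{j=1}^N\beta_j\phi_j:\ \frac1N\sum_{j=1}^N|\beta_j|^p\le(2A)^p\Big\},$$

and let $\hat f_n$ minimize $n^{-1}\sum_i(Y_i-f(\boldsymbol X_i))^2$ over $\mathcal B_n$ to within $1/n$.

**Theorem 5.** *For every $d$ and every distribution of $(\boldsymbol X,Y)$ with $\mathbb EY^2\le s^2$,*

$$\mathbb E\|\hat f_n-f_0\|^2\le\inf_{f\in\mathcal G_L}\|f-f_0\|^2+CA(A+s)\sqrt{q/n}.$$

*For fixed $(\Psi,L,M)$, the estimator can be computed in expected time $O(dn^{q+3})$.*

The bound $n^{-1/2}$ cannot be improved uniformly in $d$ (Theorem 9). It is of the same order as the fluctuation of the training error, so a uniform normal limit needs a bias correction. Let $\boldsymbol F$ be the $n\times N$ matrix with entries $\phi_j(\boldsymbol X_i)$, and set

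$$\lambda=n^{1/4},\qquad \varrho=n^{-1/(16q)},\qquad \boldsymbol D=\Big(\boldsymbol I+\frac{\boldsymbol F\boldsymbol F^T}{\lambda N}\Big)^{-1}.$$

We estimate the error variance by

$$\hat\sigma^2=\frac1{\operatorname{tr}\boldsymbol D}\ \min_{|\boldsymbol v|_1\le\varrho}(\boldsymbol Y-\boldsymbol F\boldsymbol v)^T\boldsymbol D(\boldsymbol Y-\boldsymbol F\boldsymbol v).\tag{4}$$

The quadratic form in (4) equals $\min_{\boldsymbol u}\{|\boldsymbol Y-\boldsymbol F(\boldsymbol u+\boldsymbol v)|_2^2+\lambda N|\boldsymbol u|_2^2\}$. The fit is thus a ridge part plus a lasso part, as in Chernozhukov et al. (2017), and the trace corrects for the ridge part. It suffices to find the minimum to within $1$, which again takes expected time $O(dn^{q+3})$. Let $\hat\sigma_0^2$ be the same estimator computed with formulas in $\boldsymbol Z$ alone.

In Theorems 6 and 7, the dimension, the design, $f_0$ and the error distribution may all change arbitrarily with $n$. Only $(\Psi,L,M)$ and a constant $s$ with $\mathbb Ee^{t\epsilon}\le e^{s^2t^2/2}$ for all $t$ are fixed.

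**Theorem 6.** *Let $\eta=1/(17q)$. Under model (2),*

$$\hat\sigma^2=\frac1n\sum_{i=1}^n\epsilon_i^2+O_p(n^{-1/2-\eta}),\tag{5}$$

$$\hat\sigma_0^2\ge\frac1n\sum_{i=1}^n\epsilon_i^2+(1-o_p(1))\,\delta(f_0)-O_p(n^{-1/2-\eta}).\tag{6}$$

*Under $H_0$, expansion (5) also holds for $\hat\sigma_0^2$.*

Theorem 6 lets us carry out the two-sample construction of Yatchew (1992) and Shen et al. (2021) in polynomial time. Write $\kappa=\operatorname{Var}[\epsilon^2]$.

**Step 1.** Divide the $n=2m$ observations into two halves.

**Step 2.** Compute $\hat\sigma_0^2$ from the first half and $\hat\sigma^2$ from the second, using (4) with $m$ in place of $n$.

**Step 3.** Compute $\hat f_m$ from the first half with all covariates. Let $\hat\kappa$ be the sample variance of $(Y_i-\hat f_m(\boldsymbol X_i))^2$ over the second half.

**Step 4.** Reject $H_0$ when

$$T_n=\sqrt{\frac m{2\hat\kappa}}\,(\hat\sigma_0^2-\hat\sigma^2)$$

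exceeds the upper $\alpha$ quantile $z_\alpha$ of the standard normal distribution $\Phi$.

**Theorem 7.** *Suppose that $\kappa$ is bounded away from zero. Under $H_0$, $T_n\xrightarrow{d}\mathcal N(0,1)$. Under model (2) in general,*

$$\mathbb P(T_n>z_\alpha)\ge\Phi\Big(\delta(f_0)\sqrt{m/(2\kappa)}-z_\alpha\Big)-o(1).$$

**Remark 1.** Splitting can be avoided if a conservative calibration is acceptable. Compute both variance estimators from the whole sample and reject when $\hat\sigma_0^2-\hat\sigma^2>n^{-1/2-\eta/2}$. By Theorem 6, the size tends to zero, and the power tends to one when $\delta(f_0)\ge2n^{-1/2-\eta/2}$. This detects effects whose $L_2$ norm is polynomially smaller than $n^{-1/4}$, uniformly in $d$.

We now turn to the converse. Given a continuous $\psi$, use $\Psi=\{\psi(\cdot+b):|b|\le M\}$ in (1). Call $\psi$ *tractable* if for every $(L,M)$ there is a constant $K$ with the following property. For all $d$ and $0<\delta<1/2$, some SQ test distinguishes $H_0$ from $\delta(f_0)\ge\delta$ with at most $(d/\delta)^K$ queries of tolerance $(\delta/d)^K$. Both error probabilities must be at most $1/3$, for all designs and all errors in (2) with $\sigma^2\le2$.

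**Theorem 8.** *A continuous activation is tractable if and only if it is real analytic on $\mathbb R$. If it is not analytic at $b_0$, tractability already fails with $L=1$, $M=|b_0|+2$, independent covariates and a single tested covariate.*

**Remark 2.** For a Lipschitz activation such as ReLU, a test based on global least squares needs only polynomially many observations, by the bounds of Bartlett and Mendelson (2002). The obstruction in Theorem 8 is therefore computational. It applies even to infinitely differentiable activations.

## 4. Optimality for the sigmoid sieve

For the networks studied by Shen et al. (2021), the rate in Theorem 5 is optimal, a nonlinear fit is necessary, and the exponent in the running time has the right order.

**Theorem 9.** *Let $L=1$ and let $\Psi$ consist of all shifts of the sigmoid. The following statements hold for $n\ge n_0(M)$, with the worst case taken over $d$, the design and $f_0\in\mathcal G_1$.*

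(i) *With $\mathcal N(0,1)$ errors, every estimator has worst-case risk $\mathbb E\|\hat f-f_0\|^2\ge cn^{-1/2}$.*

(ii) *If $M\ge4$, every estimator of the form $\hat f=\sum_iY_i\,\ell_i(\cdot\,;\boldsymbol X_1,\dots,\boldsymbol X_n)$ has worst-case risk at least $n^{-15/M}$.*

(iii) *Let $M\ge250$. Suppose that an SQ algorithm with tolerance $1/n$ achieves $\|\hat f-f_0\|^2\le n^{-1/4}$ with probability at least $1/2$ whenever $Y\in\{-1,1\}$ and $f_0\in\mathcal G_1$. Then it needs at least $n^{cM^2-3}$ queries.*

Part (ii) applies to Nadaraya–Watson estimators, linear spline smoothers and ridge regression with a fixed kernel, including a neural tangent kernel. For $M>30$, none of these attains $L_2$ error $n^{-1/4}$ uniformly in $d$.

Least squares over $\mathcal B_n$ uses the data only through the $N^2+N$ averages of $\phi_j\phi_k$ and $Y\phi_j$. For $Y\in\{-1,1\}$, answers of tolerance $1/n$ determine its population criterion to within $O(A^2/n)$. It is therefore an SQ algorithm with $n^{O(M^2)}$ queries, which matches part (iii).

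## 5. An application to CNN and LSTM networks

By Theorems 5–7, treating a new architecture only requires checking that it has the form (1). No covering number or approximation rate has to be derived.

Add the identity and the square to $\Psi$. The identity carries values across layers, and $uv=\{(u+v)^2-(u-v)^2\}/4$ computes a product in one layer. A linear combination with bounded $\ell_1$ norm only changes $M$.

**LSTM networks.** For an input $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_T)$ and zero initial states, each cell computes

$$c_t=f_tc_{t-1}+i_t\tilde c_t,\qquad h_t=o_t\tanh(c_t).$$

Here each of $f_t,i_t,o_t,\tilde c_t$ is a sigmoid or tanh of a form $\boldsymbol u^T\boldsymbol x_t+\boldsymbol v^T\boldsymbol h_{t-1}+b$. Suppose that $|\boldsymbol u|_2$, $|\boldsymbol v|_1$ and the $\ell_1$ norm of the readout are at most $M$. One time step uses four layers of (1): the gates, $c_t$, $\tanh(c_t)$ and $h_t$. The network therefore lies in $\mathcal G_{4T}$, with a weight bound depending only on $(M,T)$. Our results hold for every fixed sequence length, with any number of cells and any input dimension. No contraction condition is needed.

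**Convolutional networks.** Weight sharing and average pooling are special cases of (1). More is true under global average pooling. Let

$$f(\boldsymbol x)=J^{-1}\sum_{j=1}^Jg(\boldsymbol x^{(j)}),$$

where $g\in\mathcal G_L$ is the convolutional stack and $\boldsymbol x^{(j)}$ is its $j$th receptive field. Assume only that each $\boldsymbol x^{(j)}$ lies in the unit ball. Theorem 4 represents $f$ by the pooled features $J^{-1}\sum_j\phi_\omega(\boldsymbol x^{(j)})$, with the same $q$ and $A$. The proofs of Proposition 2 and Theorems 5–7 use only this representation and the bound $|\phi|\le1$. Their statistical conclusions therefore hold uniformly in the input length and the number of channels.

**Networks with weight decay.** Suppose that $\psi$ is real analytic, $\psi(0)=0$, and a network without biases has weight matrices of Frobenius norm at most $M$. Write the unit with nonzero weight vector $\boldsymbol w_j$ as $|\boldsymbol w_j|_2\,\psi_j(\boldsymbol w_j^T\boldsymbol h/|\boldsymbol w_j|_2)$, where $\psi_j(t)=\psi(|\boldsymbol w_j|_2t)/|\boldsymbol w_j|_2$. These activations form a uniformly analytic family. For a unit vector $\boldsymbol u$ we have $\sum_j|u_j||\boldsymbol w_j|_2\le M$. By induction on the layers, the network lies in $\mathcal G_L$ with weight bound $M^2$.

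## 6. Conclusion

For norm-bounded networks with analytic activations, sieve inference does not require nonconvex optimization. Convex programs over random threshold formulas attain the minimax estimation rate and give a test with a standard normal limit, uniformly in the width, the dimension and the design. In the statistical query model, no other continuous activation admits a test of polynomial complexity.

These results have limits. The exponent $q$ is large and grows quickly with the depth, so the algorithms are not proposed as practical software. The computational lower bounds concern statistical queries rather than all algorithms. The unit-ball normalization matters, since superpolynomial lower bounds are known for sigmoid networks with standard Gaussian inputs (Goel et al., 2020). Theorems 6 and 7 assume sub-Gaussian errors, whereas Shen et al. (2021) assume four moments. The best dependence of $q$ on the depth and bounds for LSTM networks that are uniform in the sequence length remain open.

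## Appendix A. Proofs

### A.1. Proof of Proposition 2

Since $(q-1)(p-1)=1$,

$$\mathbb E|a-a_t|\le(At^{q-1})^{1-p}A^p=A/t.$$

Also $\mathbb Ea_t^2\le At^{q-1}\mathbb E|a|\le A^2t^{q-1}$, which proves (i).

Hence $\bar f(\boldsymbol x)$ has bias at most $A/n$ and variance at most $A^2n^{q-1}/N\le A^2/n^2$. This proves (ii).

Finally, $|a_n|^p\le A^pn^q$. The average in (iii) therefore has mean at most $A^p$ and variance at most $A^{2p}n^q/N\le A^{2p}/n$. Chebyshev's inequality gives (iii). ∎

### A.2. Proof of Lemma 3

*Writing $g$ as the bias of a coin.* Changing the sign of every $\boldsymbol\xi$ and every $U$ defines a measure-preserving involution $\omega\mapsto\bar\omega$. For each $\boldsymbol x$ we have $\phi_{\bar\omega}(\boldsymbol x)=-\phi_\omega(\boldsymbol x)$ almost surely, and so $\mathbb E\phi_\omega(\boldsymbol x)=0$. If $a$ is the weight function of $g$, put

$$\rho(\omega)=\frac{a_+(\omega)+a_-(\bar\omega)}A+1-\frac{\|a\|_1}A.$$

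Then

$$\rho\ge0,\qquad\mathbb E\rho=1,\qquad\|\rho\|_p\le3,\qquad\mathbb E[\rho(\omega)\phi_\omega(\boldsymbol x)]=g(\boldsymbol x)/A.$$

Let $q'=32q/\vartheta^2$. Interpolation between $L_1$ and $L_p$ gives

$$\|\rho\|_{p'}\le3^{q/q'}.\tag{7}$$

*Expanding the activation.* Write $\psi(At)=\sum_{j\ge0}c_jP_j(t)$ on $[-1,1]$. The polynomial $P_j$ is orthogonal to all lower degrees, and $\int_{-1}^1|P_j|\le2/\sqrt{2j+1}$. Theorem 1(i) and $1-e^{-\vartheta}\ge\vartheta/2$ give

$$|c_j|\le4B\vartheta^{-1}\sqrt{2j+1}\,e^{-\vartheta j}.\tag{8}$$

This also holds for $j=0$. Since $|P_j|\le1$ on $[-1,1]$, the series converges uniformly.

*Estimating each term without bias.* Let $K=\lceil3/\vartheta\rceil\le4/\vartheta$ and $k=k_j=K(j+1)$. Let $S$ be a sum of $k$ independent signs with mean $t$. Then $y=(k-S)/2$ is binomial with success probability $(1-t)/2$. Its factorial moments give

$$\mathbb EQ_j(y)={}_2F_1\big(-j,j+1;1;(1-t)/2\big)=P_j(t).$$

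Put $u_j(S)=c_jQ_j((k-S)/2)$. Each factor of the product in Theorem 1(ii) is at most $(K+1)/(K-1)\le e^\vartheta$. Together with (8), this yields

$$\mathbb Eu_j(S)=c_jP_j(t),\qquad\max|u_j|\le4B\vartheta^{-1}\sqrt{k+1}\,e^{-\vartheta j/2}.\tag{9}$$

*Passing to threshold gates.* Extend $u_j$ by zero outside $[-k,k]$, and set $b_j(U)=\{u_j(U+1)-u_j(U-1)\}/2$. Then $|b_j|\le\max|u_j|$. Telescoping over the $k+2$ possible thresholds gives

$$u_j(S)=\sum_Ub_j(U)\operatorname{sgn}(S-U).$$

For a formula of depth $l+1$ with subformulas $\omega_1,\dots,\omega_k$ and threshold $U$, define

$$a^{(j)}=\mathbf 1\{k=k_j\}\,2^{k}(k+2)\,b_j(U)\prod_{i=1}^{k}\rho(\omega_i).$$

Under the density $\prod_i\rho(\omega_i)$, the signs $\phi_{\omega_i}(\boldsymbol x)$ are independent with mean $g(\boldsymbol x)/A$. Therefore

$$\mathbb E[a^{(j)}\phi(\boldsymbol x)]=c_jP_j(g(\boldsymbol x)/A).$$

By (7) and (9),

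$$\|a^{(j)}\|_{p'}\le2^{k_j/q'}3^{k_jq/q'}(k_j+2)\max|u_j|\le4B\vartheta^{-1}(k_j+2)^{3/2}e^{-\vartheta j/2}\,6^{k_jq/q'}.$$

The choice of $q'$ ensures that $6^{k_jq/q'}\le e^{\vartheta(j+1)/4}$. Hence

$$\sum_j\|a^{(j)}\|_{p'}\le CB\vartheta^{-5/2}\sum_{j\ge0}(j+1)^{3/2}e^{-\vartheta j/4}\le CB\vartheta^{-5}.$$

The series $\sum_ja^{(j)}$ converges in $L_{p'}$, hence in $L_1$, and its sum represents $\psi\circ g$. ∎

### A.3. Proof of Theorem 4

For a unit vector $\tilde{\boldsymbol x}$,

$$\mathbb E[\boldsymbol\xi\operatorname{sgn}(\boldsymbol\xi^T\tilde{\boldsymbol x})]=\sqrt{2/\pi}\,\tilde{\boldsymbol x}.$$

The weight function $\sqrt{\pi/2}\,(\boldsymbol\gamma,0)^T\boldsymbol\xi$ thus represents $\boldsymbol\gamma^T\boldsymbol x$, and $\mathcal G_0\subset\mathcal R_0(2,2M)$.

Suppose that $\mathcal G_l\subset\mathcal R_l(q_l,A_l)$. Uniform analyticity on $[-A_l,A_l]$ supplies one pair $(\vartheta,B)$ for which Lemma 3 applies to all $\psi\in\Psi$. The triangle inequality then gives

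$$\mathcal G_{l+1}\subset\mathcal R_{l+1}(32q_l\vartheta^{-2},\,CMB\vartheta^{-5}).$$

This completes the induction. For the first sigmoid layer, take $\vartheta=1/(2M)$ and $B=1$, which is allowed because $2M\sinh\vartheta<\pi/2$. ∎

### A.4. Proof of Theorem 5

Condition on the formulas. Every $f\in\mathcal B_n$ satisfies $|f|\le2A$. Let $e_i$ be independent Rademacher signs. For fixed $w_i$ and $\boldsymbol x_i$, the inequalities of Hölder, Jensen and Khintchine give

$$\mathbb E\sup_{f\in\mathcal B_n}\Big|\sum_ie_iw_if(\boldsymbol x_i)\Big|\le2A\Big(\frac1N\sum_j\mathbb E\Big|\sum_ie_iw_i\phi_j(\boldsymbol x_i)\Big|^q\Big)^{1/q}\le2A\sqrt q\,|\boldsymbol w|_2.$$

Let $R(f)=\mathbb E[f^2-2Yf]=\|f-f_0\|^2-\|f_0\|^2$, and let $R_n$ be its empirical version. Symmetrize, apply the contraction inequality to $f^2$, and use the last display with $w_i=1$ and with $w_i=Y_i$. This gives

$$\mathbb E\sup_{\mathcal B_n}|R_n-R|\le CA(A+s)\sqrt{q/n}.$$

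Moreover,

$$R(\hat f_n)\le\inf_{\mathcal B_n}R+2\sup_{\mathcal B_n}|R_n-R|+1/n.$$

Fix $f\in\mathcal G_L$ and take $\bar f$ from Proposition 2. When $\bar f\in\mathcal B_n$,

$$\inf_{\mathcal B_n}R\le R(f)+(3A+2s)\|\bar f-f\|.$$

The complementary event has probability at most $1/n$, and on it $\inf_{\mathcal B_n}R\le0\le R(f)+2As$. Thus $\mathbb E\inf_{\mathcal B_n}R\le R(f)+CA(A+s)/n$, and the risk bound follows.

Computing $\boldsymbol F$ takes expected time $O(2^LdnN)$. The quadratic criterion has curvature constant $O(A^2)$ on $\mathcal B_n$. The Frank–Wolfe algorithm therefore reaches accuracy $1/n$ in $O(A^2n)$ iterations (Jaggi, 2013). Each iteration costs $O(nN)$, since linear optimization over an $\ell_p$ ball is explicit. The same argument applies to (4), after $\boldsymbol D$ has been computed in time $O(n^2N)$. ∎

### A.5. Proof of Theorem 6

*A general expansion.* Condition on the formulas and on the covariates used in the fit. Write $\boldsymbol Y=\boldsymbol\mu+\boldsymbol e$, where $\boldsymbol\mu$ is the conditional mean. For both fits, the $e_i$ are conditionally independent, centered and uniformly sub-Gaussian, because $|f_0|\le A$. Let $\mathcal Q$ be the minimum in (4), and let

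$$\Delta=\min_{|\boldsymbol v|_1\le\varrho}(\boldsymbol\mu-\boldsymbol F\boldsymbol v)^T\boldsymbol D(\boldsymbol\mu-\boldsymbol F\boldsymbol v).$$

Let $\boldsymbol v^\circ$ attain this minimum and put $\boldsymbol r=\boldsymbol\mu-\boldsymbol F\boldsymbol v^\circ$. Evaluating (4) at $\boldsymbol v^\circ$ gives an upper bound for $\mathcal Q$. Expanding the square at an arbitrary feasible $\boldsymbol v$, and using $|\boldsymbol v-\boldsymbol v^\circ|_1\le2\varrho$, gives a lower bound. Together,

$$-4\varrho\,|\boldsymbol F^T\boldsymbol D\boldsymbol e|_\infty\le\mathcal Q-\boldsymbol e^T\boldsymbol D\boldsymbol e-\Delta-2\boldsymbol e^T\boldsymbol D\boldsymbol r\le0.$$

Since $\boldsymbol0\preceq\boldsymbol D\preceq\boldsymbol I$, every column of $\boldsymbol D\boldsymbol F$ has length at most $\sqrt n$. The sub-Gaussian maximal inequality gives

$$\varrho\,|\boldsymbol F^T\boldsymbol D\boldsymbol e|_\infty=O_p(\varrho\sqrt{n\log N})=O_p(n^{1/2-\eta}).$$

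Also $\boldsymbol e^T\boldsymbol D\boldsymbol r=O_p(1)\sqrt\Delta$, because $|\boldsymbol D\boldsymbol r|_2^2\le\Delta$.

Put $\boldsymbol H=\boldsymbol I-\boldsymbol D$. Then $\boldsymbol0\preceq\boldsymbol H\preceq\boldsymbol F\boldsymbol F^T/(\lambda N)$, so

$$0\le H_{ii}\le1/\lambda,\qquad\operatorname{tr}\boldsymbol H^2\le\operatorname{tr}\boldsymbol H\le n^{3/4}.$$

The conditional variance of $\boldsymbol e^T\boldsymbol H\boldsymbol e$ is $O(\operatorname{tr}\boldsymbol H^2)$. Writing $s_i^2$ for the conditional variance of $e_i$, we obtain

$$\mathcal Q=\sum_ie_i^2-\sum_iH_{ii}s_i^2+\Delta+O_p(1)\sqrt\Delta+O_p(n^{1/2-\eta}).\tag{10}$$

*The correctly specified fit.* Here $e_i=\epsilon_i$ and $s_i^2=\sigma^2$. Let $a$ be the weight function of $f_0$. Take $t=n^{1/(8q)}$ and put

$$u_j=a_t(\omega_j)/N,\qquad v_j=(a_n-a_t)(\omega_j)/N.$$

By Proposition 2(i), $\mathbb P(|\boldsymbol v|_1>\varrho)\le A/(t\varrho)=A\varrho\to0$. Since $\boldsymbol F^T\boldsymbol D\boldsymbol F\preceq\lambda N\boldsymbol I$,

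$$\mathbb E[(\boldsymbol F\boldsymbol u)^T\boldsymbol D\boldsymbol F\boldsymbol u]\le\lambda\,\mathbb Ea_t^2\le A^2n^{3/8}.$$

By Proposition 2(ii), $\mathbb E|\boldsymbol\mu-\boldsymbol F(\boldsymbol u+\boldsymbol v)|_2^2\le2A^2/n$. Hence $\Delta=O_p(n^{3/8})$, and (10) becomes

$$\mathcal Q=\sigma^2\operatorname{tr}\boldsymbol D+\sum_i(\epsilon_i^2-\sigma^2)+O_p(n^{1/2-\eta}).$$

Dividing by $\operatorname{tr}\boldsymbol D=n(1+O(n^{-1/4}))$ proves (5). Under $H_0$ the reduced fit is also correctly specified, so the same proof applies to $\hat\sigma_0^2$.

*The reduced fit in general.* Put $h=f_0-\mathbb E[f_0\mid\boldsymbol Z]$ and $\delta=\|h\|^2$. Then $e_i=\epsilon_i+h(\boldsymbol X_i)$ and $s_i^2=\sigma^2+\mathbb E[h^2\mid\boldsymbol Z_i]$. As $|h|\le2A$,

$$\sum_ie_i^2=\sum_i\epsilon_i^2+n\delta+O_p(\sqrt{n\delta}),\qquad\sum_iH_{ii}s_i^2=\sigma^2\operatorname{tr}\boldsymbol H+O_p(n\delta/\lambda).$$

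Moreover, $\sqrt{n\delta}\le n\delta/\lambda+\lambda$, and $\Delta+O_p(1)\sqrt\Delta\ge-O_p(1)$ whatever the size of $\Delta$. Substituting into (10) and dividing by $\operatorname{tr}\boldsymbol D$ proves (6). ∎

### A.6. Proof of Theorem 7

By Theorem 5, $\|\hat f_m-f_0\|\to0$ in probability. Since $|\hat f_m-f_0|\le3A$, the convergence also holds in $L_4$. Given the first half, the residuals in Step 3 are i.i.d. with uniformly bounded eighth moments. Chebyshev's inequality then gives $\hat\kappa/\kappa\to1$ in probability.

By Lyapunov's theorem,

$$G_n=\frac1{\sqrt{2m\kappa}}\Big(\sum_{i\le m}\epsilon_i^2-\sum_{i>m}\epsilon_i^2\Big)\xrightarrow{d}\mathcal N(0,1).$$

Under $H_0$, Theorem 6 gives $T_n=G_n+o_p(1)$. In general it gives

$$\sqrt{\hat\kappa/\kappa}\,T_n\ge G_n+(1-o_p(1))\,\delta(f_0)\sqrt{m/(2\kappa)}-o_p(1).$$

The power bound follows by passing to subsequences along which $\delta(f_0)\sqrt{m/(2\kappa)}$ converges in $[0,\infty]$. ∎

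### A.7. Proof of Theorem 8

Let $e_1,\dots,e_k$ be independent Rademacher signs, and define

$$c_k(b,h)=\mathbb E\big[e_1\cdots e_k\,\psi\big(b+h(e_1+\dots+e_k)\big)\big].$$

This is the correlation of one neuron with a parity. The next lemma shows that exponential decay of these correlations forces analyticity.

**Lemma 10.** *Let $\psi$ be continuous. Suppose that for some $\beta>0$ and all large even $k$,*

$$|c_k(b,h)|\le e^{-\beta k}\qquad\text{whenever }|b-b_0|\le2\text{ and }0<h\le1/k.$$

*Then $\psi$ is real analytic at $b_0$.*

*Proof.* Set $\psi$ equal to zero outside $[b_0-3,b_0+3]$. This changes none of the coefficients in the hypothesis. Define

$$\mathsf S\psi=\tfrac12\{\psi(\cdot+h)-\psi(\cdot-h)\},\qquad\mathsf C\psi=\tfrac12\{\psi(\cdot+h)+\psi(\cdot-h)\}.$$

These operators have Fourier multipliers $i\sin(\nu h)$ and $\cos(\nu h)$, and $c_k(\cdot,h)=\mathsf S^k\psi$.

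Fix a large frequency $\nu_0>0$. Take $h=\pi/(2\nu_0)$ and $j=\lfloor\nu_0/\pi\rfloor$, so that $2jh\le1$. Let $J=\lceil\varepsilon j\rceil$, where $\varepsilon\in(0,1)$ is so small that $\binom{j+J}{J}\le e^{\beta j}$ for all large $j$. Put

$$\mathsf B=(-1)^j\mathsf S^{2j}\sum_{r=0}^J\binom{j+r-1}{r}\mathsf C^{2r}.$$

The binomial coefficients sum to $\binom{j+J}J$, and each $\mathsf C^{2r}$ averages shifts of length at most $1$. The hypothesis with $k=2j$ therefore gives

$$|\mathsf B\psi|\le e^{-\beta j}\qquad\text{on }[b_0-1,b_0+1].\tag{11}$$

With $y=\cos^2(\nu h)$, the multiplier of $\mathsf B$ is

$$B(\nu)=(1-y)^j\sum_{r=0}^J\binom{j+r-1}ry^r=\mathbb P\{\operatorname{Bin}(j+J,y)\le J\}.$$

Thus $0\le B\le1$. If $y\le\varepsilon/(4e)$, then

$$1-B(\nu)\le\binom{2j}{J+1}y^{J+1}\le(2ey/\varepsilon)^{J+1}\le2^{-\varepsilon j}.\tag{12}$$

Since $\nu_0h=\pi/2$, the bound (12) holds on a band $|\nu-\nu_0|\le\varepsilon'\nu_0$, where $\varepsilon'>0$ depends only on $\varepsilon$.

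For $|b-b_0|\le1/2$, let $G(t)=e^{i\nu_0t-\nu_0(t-b)^2}$. In $L_2(\mathbb R)$, write

$$\langle\psi,G\rangle=\langle\mathsf B\psi,G\rangle+\langle\psi-\mathsf B\psi,G\rangle.$$

For the first term, use (11) on $|t-b|\le1/2$. Outside this interval, $G$ has exponentially small $L_2$ norm, while the $L_2$ norm of $\mathsf B\psi$ is at most that of $\psi$. For the second term, use Plancherel's theorem. The Fourier transform of $G$ has modulus $C\nu_0^{-1/2}e^{-(\nu-\nu_0)^2/(4\nu_0)}$, so its $L_2$ norm outside the band is exponentially small. Inside the band, (12) applies.

Hence $\langle\psi,G\rangle$ decays exponentially in $\nu_0$, uniformly in $b$. Negative frequencies follow by conjugation, and Theorem 1(iii) completes the proof. ∎

*Necessity.* Suppose that $\psi$ is not analytic at $b_0$, but that the tractability property holds for $L=1$ and $M=|b_0|+2$ with exponent $K\ge1$. Let $\beta=1/(12K)$. By Lemma 10, there are arbitrarily large $k$, with $|b-b_0|\le2$ and $0<h\le1/k$, such that

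$$|c_k(b,h)|>\theta:=e^{-\beta k}.$$

Let $d=2k$ and $\boldsymbol X=\boldsymbol\zeta/\sqrt d$, with $\boldsymbol\zeta$ uniform on $\{-1,1\}^d$. Let $W$ be the last coordinate. For $S\subset\{1,\dots,d\}$ write $\zeta_S=\prod_{i\in S}\zeta_i$. If $|S|=k$, then

$$\mathbb E_{\boldsymbol e}\Big[\prod_{i\in S}e_i\cdot\psi\Big(b+h\sum_{i\in S}e_i\zeta_i\Big)\Big]=c_k(b,h)\,\zeta_S.$$

The left side is a network whose output weights have $\ell_1$ norm $1$ and whose input weights have length $h\sqrt{kd}\le\sqrt2$. Hence $\theta\zeta_S\in\mathcal G_1$. At least $2^{k-1}$ such sets contain $d$, and each of them has $\delta(\theta\zeta_S)=\theta^2$.

Under $P_S$, let $Y=\theta\zeta_S+\xi$, with $\xi\sim\mathcal N(0,1)$. Under $P_0$, let $Y=\theta e+\xi$, with $e$ an independent sign. Then $P_0$ satisfies $H_0$ with $f_0=0$. For a query $\chi$, put

$$\bar\chi(\boldsymbol\zeta)=\tfrac12\mathbb E_\xi[\chi(\boldsymbol X,\xi+\theta)-\chi(\boldsymbol X,\xi-\theta)].$$

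We have $|\bar\chi|\le1$ and $\mathbb E_S\chi-\mathbb E_0\chi=\mathbb E[\bar\chi\,\zeta_S]$. By Bessel's inequality, $\mathbb E_0\chi$ is an admissible answer under $P_S$ for all but $\tau^{-2}$ sets $S$.

Run the test with the answers $\mathbb E_0\chi$, and average over its internal randomness. For some $S$, all these answers are admissible under $P_S$ except with probability at most

$$2^{1-k}(d/\theta^2)^{3K}=2^{1-k}(2k)^{3K}e^{k/2}\to0.$$

For this $S$, admissible answers make the test accept $H_0$ with probability at least $2/3-o(1)$. This is a contradiction.

*Sufficiency.* If $\psi$ is analytic, Theorem 4 applies. In this paragraph constants may depend on $A$. Draw formulas in $\boldsymbol X$ and in $\boldsymbol Z$, with the auxiliary value $n=\lceil C/\delta\rceil$. Query $\mathbb E[\phi_j\phi_k]$ and $\mathbb E[Y\phi_j]$, truncating $Y$ at $C/\delta$ and rescaling. Queries of tolerance $c\delta^2$ determine $R(f)=\mathbb E[f^2-2Yf]$ to within $\delta/16$ on both sieves.

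By Proposition 2, with probability at least $2/3$ the minimum of $R$ over the full sieve is within $\delta/8$ of $-\|f_0\|^2$, and under $H_0$ so is the minimum over the reduced sieve. Under the alternative, the reduced minimum is at least $-\|f_0\|^2+\delta$. So we reject when the two estimated minima differ by more than $\delta/2$. The number of queries is $O(N^2)$, which is polynomial in $1/\delta$. ∎

### A.8. Proof of Theorem 9

(i) Let $d=\lceil\sqrt n\rceil$, let $\boldsymbol X$ be uniform on the standard basis, and consider $\sigma(\boldsymbol\gamma^T\boldsymbol x)$ with $\boldsymbol\gamma\in\{\pm d^{-1/2}\}^d$. Changing one sign changes the function at one design point, by an amount between $1/(3\sqrt d)$ and $1/(2\sqrt d)$. The Kullback–Leibler divergence between the two samples is at most $n/(8d^2)\le1/8$. Assouad's lemma gives the lower bound $c/d$.

The other two parts use the following lemma.

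**Lemma 11.** *Let $\nu\ge1$, $R=M+3\log n$ and $0\le a\le e^{-\pi\nu}/(2R)$. For $|\boldsymbol\gamma|_2\le M$ and $\varphi\in\mathbb R$, the function $a\sin(\nu\boldsymbol\gamma^T\boldsymbol x+\varphi)$ is uniformly within $n^{-2}$ of a member of $\mathcal G_1$.*

*Proof.* Put $I(t)=\int_{-R}^R\sigma(t-b)\cos(\nu b+\varphi)\,db$. The density $\sigma'$ has characteristic function $\pi\nu/\sinh(\pi\nu)$, and its mass outside $[-(R-M),R-M]$ is at most $2n^{-3}$. Differentiating $I$ and integrating back gives, for $|t|\le M$,

$$\Big|I(t)-I_0-\frac\pi{\sinh(\pi\nu)}\sin(\nu t+\varphi)\Big|\le2Mn^{-3},$$

where $I_0$ is a constant with $|I_0|\le2R+1$. Since $1=2\sigma(0)$, the function $(I-I_0)/(8R)$ is a mixture of sigmoid neurons with total absolute weight at most $1$. The amplitude of its sine term is at least $e^{-\pi\nu}/(2R)$. Rescale it and replace the integral by a Riemann sum. ∎

In the rest of the proof, $\boldsymbol X=\boldsymbol\zeta/\sqrt d$, with $\boldsymbol\zeta$ uniform on $\{-1,1\}^d$.

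(ii) Let $d=\lceil\log_2(2n)\rceil$ and $\nu=\pi d/(2M)$. For a set $S$, take $\boldsymbol\gamma=M\mathbf 1_S/\sqrt d$ and $\varphi=\pi(1-|S|)/2$. Then $\sin(\nu\boldsymbol\gamma^T\boldsymbol X+\varphi)=\zeta_S$. By Lemma 11, all $2^d$ functions $a\zeta_S$ are within $n^{-2}$ of $\mathcal G_1$, where $a=e^{-\pi\nu}/(2R)$.

Given the design points, $\hat f$ lies in a space of dimension at most $n$ that does not depend on $S$. The $\zeta_S$ are orthonormal, so their average squared distance from this space is at least $1-n2^{-d}\ge1/2$. The worst-case risk is therefore at least

$$\frac{a^2}4-n^{-4}\ge\frac{(4n)^{-\pi^2/(M\log2)}}{16R^2}-n^{-4}.$$

For large $n$ this exceeds $n^{-15/M}$, because $\pi^2/\log2<15$ and $15/M<4$.

(iii) Let $d=\lfloor M^2\log n/6000\rfloor$ and $\upsilon=\sqrt{6\log n/d}$. For $M\ge250$ and large $n$, we have $\upsilon\le\pi/4$. Hoeffding's inequality and a greedy choice give a set $\Gamma\subset\{-1,1\}^d$ with $|\Gamma|\ge e^{d/8}/2$, whose pairwise Hamming distances lie in $[d/4,3d/4]$.

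For $\boldsymbol w\in\Gamma$, put $g_{\boldsymbol w}=\sin(\upsilon\boldsymbol w^T\boldsymbol\zeta)$. If $\boldsymbol w$ and $\boldsymbol w'$ are at Hamming distance $r$, then

$$\mathbb E[g_{\boldsymbol w}g_{\boldsymbol w'}]=\tfrac12\{\cos^r(2\upsilon)-\cos^{d-r}(2\upsilon)\}.$$

Since $0\le\cos(2\upsilon)\le e^{-2\upsilon^2}$, distinct functions have inner product at most $n^{-3}$ in absolute value, and $\|g_{\boldsymbol w}\|^2\ge1/3$.

Apply Lemma 11 with $\boldsymbol\gamma=M\boldsymbol w/\sqrt d$ and $\nu=\upsilon d/M$. Here $\pi\nu\le(\log n)/10$, so some $f_{\boldsymbol w}\in\mathcal G_1$ is within $n^{-2}$ of $n^{-1/9}g_{\boldsymbol w}$. The pairwise squared distances of the $f_{\boldsymbol w}$ are at least $n^{-2/9}/2$. For large $n$, a given output is therefore within squared distance $n^{-1/4}$ of at most one of them.

Let $Y\in\{-1,1\}$ have conditional mean $f_{\boldsymbol w}$ under $P_{\boldsymbol w}$ and conditional mean zero under $P_0$. For a query $\chi$, put $\bar\chi=\{\chi(\boldsymbol X,1)-\chi(\boldsymbol X,-1)\}/2$. Then

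$$\mathbb E_{\boldsymbol w}\chi-\mathbb E_0\chi=\mathbb E[\bar\chi f_{\boldsymbol w}].$$

If this exceeds $1/n$ in absolute value, then $|\mathbb E[\bar\chi g_{\boldsymbol w}]|\ge1/n$. Suppose that this happens for $k$ elements of $\Gamma$. The Cauchy–Schwarz inequality, applied to the signed sum of the corresponding $g_{\boldsymbol w}$, gives

$$k^2/n^2\le k+k^2/n^3,$$

and hence $k\le2n^2$.

Answer each query by $\mathbb E_0\chi$ whenever this is admissible. An algorithm with $Q$ queries then has success probability at most $(2n^2Q+1)/|\Gamma|$, on average over $\boldsymbol w\in\Gamma$. Since this must be at least $1/2$, we obtain $Q\ge n^{M^2/50000-3}$ for large $n$. ∎
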